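\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\din}{d_{\rm in}}
\newcommand{\leff}{\lambda_{\rm eff}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\asto}{\stackrel{\rm a.s.}{\longrightarrow}}
\newcommand{\dto}{\stackrel{\rm d}{\longrightarrow}}

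\title{Overloaded Servers under Nearest Neighbour Shifts:\\ A Direct Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place $N$ servers independently and uniformly in $[0,1]^d$, and let each arriving customer move, with a fixed probability, to one of the $k$ nearest other servers. For fixed $d$ and $k$, and an arrival rate not exceeding the service rate, Vinay Kumar and Leskel\"a showed that the fraction of overloaded servers either vanishes or obeys a strong law and a central limit theorem. We give a short, self-contained proof of their theorem. One martingale, which reveals the servers one at a time, yields both limits. No central limit theorem for Poisson input is needed, and hence no de-Poissonization.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When servers are scattered in space and customers may move to a nearby queue, geometry decides which servers receive more work than they can handle. Charging stations for electric vehicles are an example. If some drivers skip the station they reach and go on to the closest alternative, then a station that is the closest alternative for several others can be overloaded, even though all stations face the same external demand.

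Vinay Kumar and Leskel\"a \cite{VL} model this with $N$ uniformly placed servers and a \emph{nearest neighbour shift} (NNS) strategy. Their main theorem is a strong law and a central limit theorem (CLT) for the fraction of overloaded servers. They observe that overload is a condition on the in-degree in the $k$-nearest neighbour graph, express in-degree counts through counts of stars, and apply a theorem of Bahad{\i}r and Ceyhan \cite{BC} on subgraph counts. That theorem rests in turn on a general CLT \cite{PY01} and a separate law of large numbers \cite{PY02} of Penrose and Yukich. The present paper replaces this whole chain by a direct argument.

One line of work on nearest neighbour statistics goes back to Bickel and Breiman \cite{BB} and now relies mostly on Stein's method \cite{Cha,LSY}. It gives rates of normal approximation, which we do not obtain. However, bounds such as those of \cite{Cha} concern the statistic divided by its own standard deviation, and the convergence of the mean and variance has to be proved separately.

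Closest to ours are the proofs based on the \emph{add-one cost}, the change in a statistic when one point is inserted. Following Kesten and Lee \cite{KL}, Penrose and Yukich \cite{PY01} first prove a CLT for a Poisson number of points, using a martingale that reveals space cube by cube. Trinh \cite{Tri} simplified this stage by means of independent blocks and the Poincar\'e inequality. Both proofs need a second stage, de-Poissonization \cite[Section 2.5]{Pen}, to return to exactly $N$ points. The two samples differ by about $\sqrt N$ points, and this moves the statistic by as much as its own fluctuations. The difference must therefore be identified up to $o(\sqrt N)$ and then removed from the limit law.

In contrast, we keep $N$ points throughout and reveal them in the order of their labels. The conditional variance of each martingale increment is then the spatial variance of a bounded function on the cube. A Poisson process is used only to find the limits of averages, where $\sqrt N$ altered points have no effect. The same martingale gives the strong law. The ingredients are classical and are credited where they appear. The contribution is this way of combining them, for which we know no earlier reference.

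Section~\ref{sec:model} recalls the model and states the results. Section~\ref{sec:prelims} contains two textbook facts and two geometric lemmas, and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:positive} adds that the limiting variance is positive, and Section~\ref{sec:conc} concludes.

\section{System model and main results}
\label{sec:model}

\subsection{Model description}

Fix integers $d,k\ge1$, a probability $p\in[0,1]$ and rates $\lambda,\mu>0$. There are $N>k$ servers at independent uniform locations $X_1,\dots,X_N$ in $[0,1]^d$, and distances are Euclidean. Every server works at rate $\mu$ and receives a stationary stream of customers of rate $\lambda$.

\begin{defn}
In the \emph{$(k,p)$-NNS strategy}, a customer stays at the server of arrival with probability $1-p$. Otherwise the customer joins one of the $k$ other servers nearest to it, chosen uniformly.
\end{defn}

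\begin{defn}
Let $\leff(i)$ be the resulting rate of customers joining server $i$. The server is \emph{overloaded} if $\leff(i)>\mu$. The fraction of overloaded servers is denoted by $\cO_N$.
\end{defn}

\subsection{Main results for general dimension}

Let $\alpha_d$ be the largest size of a set of unit vectors in $\R^d$ whose pairwise distances all exceed $1$. The following is the main theorem of \cite{VL}.

\begin{thm}
\label{thm:main}
Let $N>k$ servers be placed independently and uniformly in $[0,1]^d$, with arrival rate $\lambda$, service rate $\mu$ and the $(k,p)$-NNS strategy.
\begin{enumerate}
\item[(i)] Suppose that $\frac{1}{1-p+\alpha_dp}<\frac\lambda\mu\le1$, and put $\theta=k+\frac kp\big(\frac\mu\lambda-1\big)$. There are constants $q_{d,k,n}$ and $\sigma$ such that, as $N\to\infty$,
\[
 \cO_N\asto\sum_{n=\lfloor\theta\rfloor+1}^{\alpha_dk}q_{d,k,n}
 \qquad\text{and}\qquad
 \sqrt N\,(\cO_N-\E\cO_N)\dto\cN(0,\sigma^2).
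\]
\item[(ii)] Suppose that $\frac\lambda\mu\le\frac{1}{1-p+\alpha_dp}$. Then $\cO_N=0$ almost surely for every $N>k$.
\end{enumerate}
\end{thm}

The proof identifies the constants. The number $q_{d,k,n}$ is the probability that a point inserted into a homogeneous Poisson process has in-degree $n$, and $\sigma^2$ is given by \eqref{eq:constants}. The variance depends only on $d$, $k$ and $\lfloor\theta\rfloor$; the notation $\sigma_{d,k}$ of \cite{VL} leaves the last dependence implicit. We also prove the following complement, which is not part of the statement in \cite{VL}.

\begin{prop}
\label{prop:positive}
In case (i) of Theorem~\ref{thm:main}, $\sigma^2>0$.
\end{prop}

\section{Nearest neighbour graphs}
\label{sec:prelims}

This section collects the background for the proof. We write $B(x,r)$ for the closed ball and $C_N=[0,N^{1/d}]^d$ for the cube of volume $N$. The average of a function $g$ over this cube is
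\[
 \avg g=\frac1N\int_{C_N}g(x)\,dx .
\]
All Poisson processes are homogeneous processes on $\R^d$, and $\Pi$ is one of intensity $1$.

\subsection{Martingales and spatial averages}

We use two standard facts.

\begin{itemize}
\item \textbf{Fact 1} (Azuma's inequality \cite{Azu} and the martingale CLT \cite[Chapter 3]{HH}). For each $N$, let $D_1,\dots,D_N$ be martingale differences for a filtration $(\cF_j)$, where both may depend on $N$. Suppose that $|D_j|\le b$ for a fixed constant $b$, and put $V_j=\E[D_j^2\mid\cF_{j-1}]$. Then
\[
 \P\Big(\Big|\sum_jD_j\Big|\ge\varepsilon N\Big)\le2e^{-\varepsilon^2N/(2b^2)}\qquad(\varepsilon>0).
\]
If $N^{-1}\sum_jV_j$ tends in probability to a constant $\sigma^2\ge0$, then $N^{-1/2}\sum_jD_j\dto\cN(0,\sigma^2)$.

\item \textbf{Fact 2} (mean ergodic theorem). Let $\cP$ be a Poisson process and let $Z(x)=h(\cP-x)$, with $h$ bounded and measurable. Then $\avg Z\to\E Z(0)$ in $L^1$ as $N\to\infty$.
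\end{itemize}

In this bounded setting both limit theorems have short proofs, which we recall. For the CLT, fix $u\in\R$ and put
\[
 M_j=\exp\sum_{l\le j}\Big(\frac{\mathrm{i}uD_l}{\sqrt N}+\frac{u^2V_l}{2N}\Big).
\]
Then $|M_j|\le e^{u^2b^2/2}$, and Taylor's formula gives $\E[M_j\mid\cF_{j-1}]=M_{j-1}+O(N^{-3/2})$ uniformly. Hence $\E M_N\to1$. By bounded convergence we may replace $N^{-1}\sum_lV_l$ by $\sigma^2$ in $M_N$, so the characteristic function tends to $e^{-u^2\sigma^2/2}$.

For Fact 2, suppose first that $h$ depends only on the points in $B(0,r)$. Values of $Z$ at distance more than $2r$ are then independent, so $\Var\avg Z=O(1/N)$. A general $h(\cP)$ is the $L^1$ limit of $\E[h(\cP)\mid\cP\cap B(0,r)]$ as $r\to\infty$. By stationarity, spatial averaging does not increase the $L^1$ error.

\subsection{The $k$-NN graph}

A \emph{configuration} is a locally finite set $\cX\subset\R^d$ with more than $k$ points and with distinct interpoint distances. Write $\cX^x=\cX\cup\{x\}$. The random sets whose graphs we consider are almost surely configurations, also after a given point is inserted.

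\begin{defn}
The \emph{$k$-NN graph} of $\cX$ has an edge $y\to v$ whenever $v$ is among the $k$ points of $\cX\setminus\{y\}$ nearest to $y$. The in-degree of $v$ is denoted by $\din(v,\cX)$.
\end{defn}

All the geometry comes from the classical $60^\circ$ argument (see \cite{BB}). For distinct points $v,y,z$, say that $z$ \emph{screens $y$ from $v$} if $|z-v|<|y-v|$ and the unit vectors pointing from $v$ to $y$ and to $z$ are at distance at most $1$. In that case, with $a=|y-v|$ and $s=|z-v|$, we have $|y-z|^2\le a^2-as+s^2<a^2$. So $z$ is closer to both $v$ and $y$ than they are to each other. Consequently,
\begin{equation}
\label{eq:screen}
 \text{if $k$ points of $\cX$ screen $y$ from $v$, then neither $y\to v$ nor $v\to y$ is an edge.}
\end{equation}
The next bound is known from \cite{BC}, which follows Cuzick and Edwards \cite{CE}.

\begin{lem}
\label{lem:degree}
In every configuration, all in-degrees are at most $\alpha_dk$.
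\end{lem}

\begin{proof}
Go through the in-neighbours of $v$ in order of increasing distance from $v$. Give each one a colour that differs from the colours of the in-neighbours screening it from $v$. By \eqref{eq:screen}, $k$ colours suffice. The unit vectors from $v$ towards points of one colour have pairwise distances greater than $1$, so each colour is used at most $\alpha_d$ times.
\end{proof}

Fix a function $f\colon\{0,1,2,\dots\}\to[0,1]$. For finite $\cX$, let $F(\cX)=\sum_{v\in\cX}f(\din(v,\cX))$. For finite or infinite $\cX$ and $x\notin\cX$, define the \emph{score} and the \emph{add-one cost} of $x$ by
\[
 \xi(x,\cX)=f(\din(x,\cX^x)),\qquad
 \Delta(x,\cX)=\xi(x,\cX)+\sum_{v\in\cX}\big[f(\din(v,\cX^x))-f(\din(v,\cX))\big].
\]
(Set both to zero if $\cX$ or $\cX^x$ is not a configuration.) They are translation invariant, and $\Delta(x,\cX)=F(\cX^x)-F(\cX)$ for finite configurations.

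Inserting $x$ creates only edges with an endpoint at $x$. It destroys exactly one edge for each in-neighbour $y$ of $x$, namely the edge from $y$ to its former $k$-th nearest neighbour. Let $S(x,\cX)$ consist of the heads of the destroyed edges and the $k$ out-neighbours of $x$. Only points of $S(x,\cX)$ contribute to the sum defining $\Delta$, so Lemma~\ref{lem:degree} gives
\begin{equation}
\label{eq:bounded}
 |\Delta(x,\cX)|\le c:=1+k+\alpha_dk .
\end{equation}

The second lemma is the property called strong stabilization in \cite{PY01,BC}, where it is also verified with cones. We need no estimate on the radius.

\begin{lem}
\label{lem:local}
There is an almost surely finite random variable $R=R(\Pi)$ such that $\xi(0,\cY)=\xi(0,\Pi)$ and $\Delta(0,\cY)=\Delta(0,\Pi)$ whenever $\cY^0$ is a configuration and $\cY$ agrees with $\Pi$ in $B(0,R)$.
\end{lem}

\begin{proof}
Cover the unit sphere by finitely many open caps of diameter at most $1$, and let $K_j$ be the open convex cones that they span. Almost surely every translate $v+K_j$ contains infinitely many points of $\Pi$: this holds for all rational $v$, and every translate contains one with a rational apex. Let $r(v)$ be the least integer such that each $v+K_j$ contains at least $k$ points of $\Pi\cap B(v,r(v))$.

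In any configuration containing $v$ and these points, \eqref{eq:screen} confines all in- and out-neighbours of $v$ to $B(v,r(v))$. For $y$ in this ball, the presence of the edges $y\to v$ and $v\to y$ is decided by the points in $B(v,2r(v))$. Thus, if $v\in\Pi^0$ and $\cY$ agrees with $\Pi$ in $B(v,2r(v))$, the edges at $v$ are the same in $\cY^0$ as in $\Pi^0$. If $v\ne0$, they are also the same in $\cY$ as in $\Pi$.

Let $R$ be the maximum of $|v|+2r(v)$ over the finite set consisting of $0$, its in-neighbours in $\Pi^0$, and $S(0,\Pi)$. Agreement in $B(0,R)$ then implies that $S(0,\cY)=S(0,\Pi)$, and that the in-degrees entering $\xi$ and $\Delta$, at $0$ and on this set, coincide.
\end{proof}

\section{Proof for general dimension}
\label{sec:proof}

We prove the limit theorems for $F_N=F(\{X_1,\dots,X_N\})$ and then choose $f$. For $t\in(0,1)$, write $\Pi=\cP_t\cup\cQ_t$, where $\cP_t$ and $\cQ_t$ are independent Poisson processes of intensities $t$ and $1-t$. They will stand for the servers already revealed and those still hidden. Put
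\begin{equation}
\label{eq:constants}
 q=\E\,\xi(0,\Pi),\qquad
 w(t)=\Var\big(\E[\Delta(0,\Pi)\mid\cP_t]\big),\qquad
 \sigma^2=\int_0^1w(t)\,dt .
\end{equation}
For Poisson input, the corresponding variance formula has a second moment in place of $w(t)$; see \cite[Theorem A.1]{LNS} and \cite[Remark 2.10]{CT}.

\begin{prop}
\label{prop:limit}
For independent uniform points in $[0,1]^d$ and any $f$ with values in $[0,1]$, we have $\E F_N/N\to q$, $\Var(F_N)/N\to\sigma^2$, and
\[
 \frac{F_N}{N}\asto q,\qquad \frac{F_N-\E F_N}{\sqrt N}\dto\cN(0,\sigma^2).
\]
\end{prop}

\begin{proof}
Let $N\ge k+2$. Dilations preserve the $k$-NN graph, so we may take the points to be uniform in $C_N$.

\emph{Step 1: the martingale.} Let $\cF_i$ be generated by $X_1,\dots,X_i$, and put $D_i=\E[F_N\mid\cF_i]-\E[F_N\mid\cF_{i-1}]$, so that $F_N-\E F_N=\sum_iD_i$. With $\cA_i=\{X_1,\dots,X_{i-1}\}$ and $\cB_i=\{X_{i+1},\dots,X_N\}$,
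\begin{equation}
\label{eq:split}
 F_N=F(\cA_i\cup\cB_i)+\Delta(X_i,\cA_i\cup\cB_i).
\end{equation}
The first term does not involve $X_i$, so it cancels in $D_i$. Let $g_i(x)=\E[\Delta(x,\cA_i\cup\cB_i)\mid\cA_i]$. Since $X_i$ is uniform and independent of the other points,
\begin{equation}
\label{eq:DV}
 D_i=g_i(X_i)-\avg{g_i},\qquad
 V_i:=\E[D_i^2\mid\cF_{i-1}]=\avg{g_i^2}-\avg{g_i}^2 .
\end{equation}
By \eqref{eq:bounded}, $|D_i|\le2c$ and $0\le V_i\le c^2$.

\emph{Step 2: the mean and the conditional variance.} Fix $t\in(0,1)$ and let $i=\lceil tN\rceil$. We show that
\begin{equation}
\label{eq:claim}
 \E F_N/N\to q\qquad\text{and}\qquad \E|V_i-w(t)|\to0 .
\end{equation}
These claims concern only distributions, so we may construct the sample by the usual coupling. Obtain $\cA_i$ from $\cP_t\cap C_N$ by deleting uniformly chosen points, or adding independent uniform points, until there are exactly $i-1$. Independently, obtain the $N-i$ points of $\cB_i$ from $\cQ_t\cap C_N$ in the same way. Take $X_i$ uniform in $C_N$ and independent of everything else. The sample has the right law, because the Poisson points in $C_N$ are independent and uniform given their number.

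Each of the two Poisson counts has variance at most $N$ and mean within $1$ of its target. The expected number of added or deleted points is therefore at most $2\sqrt N+2$. For fixed $r$, the probability that $B(X_i,r)$ leaves $C_N$ or contains such a point is at most
\[
 \frac{2dr}{N^{1/d}}+\frac{(2\sqrt N+2)(2r)^d}{N}\longrightarrow0 .
\]
Outside this event, $\cA_i\cup\cB_i$ agrees with $\Pi$ in $B(X_i,r)$. Also, $\Pi-X_i$ has the law of $\Pi$, so $\P(R(\Pi-X_i)>r)=\P(R>r)$, which is small for large $r$. Lemma~\ref{lem:local} now shows that, with probability tending to one,
\begin{equation}
\label{eq:agree}
 \xi(X_i,\cA_i\cup\cB_i)=\xi(X_i,\Pi)\qquad\text{and}\qquad
 \Delta(X_i,\cA_i\cup\cB_i)=\Delta(X_i,\Pi).
\end{equation}
By symmetry, $\E F_N/N=\E\,\xi(X_i,\cA_i\cup\cB_i)$, and by \eqref{eq:agree} this tends to $q$.

Next let $Z(x)=\E[\Delta(x,\Pi)\mid\cP_t]$, obtained by integrating out $\cQ_t$. Since $\cQ_t$ is stationary, $Z(x)=h(\cP_t-x)$ for a measurable function $h$ with $|h|\le c$. The pair $(\cB_i,\cQ_t)$ is independent of $(\cA_i,\cP_t,X_i)$. Integrating it out, we get from Jensen's inequality, \eqref{eq:bounded} and \eqref{eq:agree} that
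\[
 \E\avg{|g_i-Z|}=\E|g_i(X_i)-Z(X_i)|
 \le\E\big|\Delta(X_i,\cA_i\cup\cB_i)-\Delta(X_i,\Pi)\big|\longrightarrow0 .
\]
By \eqref{eq:DV}, $V_i$ differs from $\avg{Z^2}-\avg Z^2$ by at most $4c\avg{|g_i-Z|}$. By Fact 2 applied to $Z$ and $Z^2$, the quantity $\avg{Z^2}-\avg Z^2$ tends in $L^1$ to $\Var Z(0)=w(t)$. This proves \eqref{eq:claim}.

\emph{Step 3: the limits.} The function $w$ is measurable, being the pointwise limit of the step functions $t\mapsto\E V_{\lceil tN\rceil}$. By \eqref{eq:claim} and bounded convergence,
\[
 \E\Big|\frac1N\sum_{i=1}^NV_i-\sigma^2\Big|
 \le\int_0^1\E\big|V_{\lceil tN\rceil}-w(t)\big|\,dt\longrightarrow0 .
\]
Fact 1 gives the CLT, and $\Var(F_N)=\sum_i\E V_i$ gives the limit of the variance. Azuma's inequality and the Borel--Cantelli lemma give $(F_N-\E F_N)/N\to0$ almost surely. Since $\E F_N/N\to q$, the strong law follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
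We pass from loads to in-degrees as in \cite{VL}. Let $\din(i)$ be the in-degree of server $i$. This server keeps its own customers at rate $\lambda(1-p)$ and receives rate $\lambda p/k$ from each in-neighbour. By Lemma~\ref{lem:degree}, almost surely
\[
 \leff(i)=\lambda(1-p)+\frac{\lambda p}{k}\,\din(i)\le\lambda(1-p+\alpha_dp).
\]
This proves (ii). The assumption in (i) forces $p>0$ and $k\le\theta<\alpha_dk$, and server $i$ is overloaded exactly when $\din(i)>\theta$. Hence $\cO_N=F_N/N$ for $f(n)=\mathbf 1\{n>\theta\}$. Proposition~\ref{prop:limit} gives both limits, and by Lemma~\ref{lem:degree},
\[
 q=\sum_{n=\lfloor\theta\rfloor+1}^{\alpha_dk}q_{d,k,n},
 \qquad\text{where}\quad q_{d,k,n}=\P\big(\din(0,\Pi^0)=n\big).\qedhere
\]
\end{proof}

\begin{remark}
Taking $f$ to be the indicator of $\{n\}$ shows that $q_{d,k,n}$ is the almost sure limit of the fraction of servers of in-degree $n$. These are therefore the same constants as in \cite{VL}. For $d=k=1$, case (i) counts the vertices of in-degree $2$. For $N\ge7$ this count has mean $N/4$ and variance $19N/240$ \cite[Theorem 3.2]{BC16}. So $q=1/4$ and $\sigma^2=19/240$, as in the one-dimensional corollary of \cite{VL}.
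\end{remark}

\section{Proof that the variance is positive}
\label{sec:positive}

This section is not needed for Theorem~\ref{thm:main}. It uses the principle of \cite{PY01} that a non-constant add-one cost forces a positive variance. The limit $t\to1$ is used in the same way in \cite{CT}, and the cluster configuration comes from \cite{BC}.

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Let $f(n)=\mathbf 1\{n>\theta\}$, where $k\le\theta<\alpha_dk$. We first check that $0<q<1$. The average in-degree of a finite $k$-NN graph is $k$, so $\sum_nnq_{d,k,n}=k\le\theta$ and hence $q<1$. Next choose $\varepsilon\in(0,1/4)$ and $\alpha_d$ unit vectors with pairwise distances greater than $1+4\varepsilon$. With positive probability, $\Pi$ has exactly $k$ points within distance $\varepsilon$ of each of these vectors and no other point in $B(0,3)$. For each such point, only the other $k-1$ points of its cluster are closer to it than the origin is. The origin then has in-degree $\alpha_dk>\theta$, so $q>0$.

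By \eqref{eq:split} and \eqref{eq:agree}, $\E F_N-\E F_{N-1}\to\E\Delta(0,\Pi)$. Taking Ces\`aro means gives $\E\Delta(0,\Pi)=q$. Thus $\Delta(0,\Pi)$ is integer-valued with a non-integer mean, and so $\Var\Delta(0,\Pi)>0$.

Finally, conditional expectation minimizes the mean square error. Hence Lemma~\ref{lem:local} gives, for every $r$,
\[
 0\le\Var\Delta(0,\Pi)-w(t)
 \le\E\big[(\Delta(0,\Pi)-\Delta(0,\cP_t))^2\big]
 \le4c^2\big(\P(R>r)+(1-t)(2r)^d\big).
\]
So $w(t)\to\Var\Delta(0,\Pi)>0$ as $t\to1$, and $\sigma^2>0$ by \eqref{eq:constants}.
\end{proof}

\section{Conclusions and future work}
\label{sec:conc}

For uniformly placed servers and a fixed $(k,p)$-NNS strategy, both limit theorems for the overloaded fraction follow from a single martingale with bounded increments. The geometry enters only through the boundedness and locality of the effect of one extra server.

The argument gives no rate of convergence, since it uses no tail bound for $R$. Nor have we evaluated $q_{d,k,n}$ or $\sigma^2$ beyond the known case $d=k=1$. Formula \eqref{eq:constants} involves only the insertion of one point into a Poisson process, and may be a convenient starting point for computing them numerically.

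\end{document}
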